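# The Capacity Pre-log of Gaussian Mixture Classification with Time-varying Sensing: Classification on Schubert Cells

Claude

*Autonomous unpublished manuscript*

**Abstract**—A compressive classifier observes $T$ samples of a zero-mean Gaussian class in $\mathbb C^N$ through $M$ linear measurements each. If one sensing matrix serves for all samples, the high-SNR slope, or pre-log, of the classification capacity does not depend on $N$. We ask what happens when every sample has its own matrix. For non-adaptive sensing we determine the pre-log for all $N\ge M$ and $T$. It is the largest number of edges in a bipartite graph in which the degrees at the two ends of every edge sum to at most $M$, subject to a size constraint set by $N$ and $T$. Subspaces drawn from a Schubert cell achieve it. We also determine the pre-log of isotropic classes, such as those drawn uniformly from a Grassmann manifold. It can be strictly smaller, by a factor of at most $1+1/M$, and this factor is sharp for $M\ge3$. Finally, we show that adaptive sensing can increase the pre-log, but not when $N$ or $T$ is large relative to the other parameters.

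## I. INTRODUCTION

Classifiers for high-dimensional signals often work from a few linear measurements. Nokleby, Calderbank and Rodrigues [1] studied how many zero-mean Gaussian classes such a classifier can distinguish. In their model, motivated by video, $T$ samples of one class pass through a single $M\times N$ sensing matrix. They identified this model with the non-coherent multiple-antenna channel of Zheng and Tse [2], and obtained a classification capacity with pre-log $M^*(M-M^*)$, where $M^*=\min\{T,\lfloor M/2\rfloor\}$. The easiest classes are subspaces drawn from a Grassmann manifold, and the ambient dimension $N$ plays no role. They left the use of the remaining dimensions to future work.

A compressive camera, however, can change its mask between frames. How many classes can be distinguished if it does, and which classes are then the easiest? The correspondence with [2] no longer applies, since each "receive antenna" now sees a different projection of the codeword.

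Our main contribution is the exact pre-log for sensing matrices chosen in advance (Theorem 1). It equals a graph parameter $\chi(N,M,T)$. The converse covers all class distributions and all such matrices, both of which may depend on the SNR. For $N=M$ it returns the value in [1], [2]. For large $N$ it reaches $T(M-1)$.

The answer also changes the geometry. Isotropic classes have pre-log exactly

$$\chi_G=\max_{0\le k\le M}\min\{k(N-k),\,T(M-k)\},\tag{1}$$

with the maximum taken over integers (Theorem 2). We show that $\chi_G\le\chi\le(1+1/M)\chi_G$ and that the factor is sharp for $M\ge 3$. The optimal classes we construct come from a Schubert cell, and different samples may see subspaces of different dimensions. Letting each matrix depend on earlier samples can help further, up to a ceiling that holds for every $T$ (Theorem 3).

The closest earlier work addresses related questions. The sequel [3] to [1] treats random subspaces observed through one sample. Azizyan, Krishnamurthy and Singh [4] show that a fresh projection for each sample permits consistent covariance estimation as the number of samples grows, whereas a fixed projection does not. Pimentel-Alarcón, Boston and Nowak [5] give conditions for identifying a generic subspace from noiseless incomplete samples. The parameter count behind (1), and patterns in which all samples share some coordinates, appear there. Koliander et al. [6] show that antenna-dependent fading correlation can raise the non-coherent pre-log, and our lower bound in Theorem 2 uses the same kind of Jacobian argument. Adaptive sensing algorithms for Gaussian mixtures are developed in [7]. To our knowledge, the pre-log of the present model has not been determined before.

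Section II gives the model and defines $\chi$. Section III treats batch classification and contains the three results above. Section IV draws a consequence for one-shot classification, and Section V concludes.

## II. SYSTEM MODEL

### A. Signal Model

Fix $1\le M\le N$ and $T\ge1$, and write $\rho$ for the SNR. A class is a matrix $U\in\mathbb C^{N\times N}$. The classifier observes $Y=(y_1,\dots,y_T)$, where

$$y_t=\sqrt\rho\,\Phi_tUh_t+z_t.\tag{2}$$

The vectors $h_t\in\mathbb C^N$ and $z_t\in\mathbb C^M$ are independent standard complex Gaussians. The matrices $\Phi_t\in\mathbb C^{M\times N}$ are known to the classifier. The energy constraints are

$$\|\Phi_t\|_F^2\le M,\qquad \mathbb E\|U\|_F^2\le N.\tag{3}$$

The model of [1] is the case $\Phi_1=\dots=\Phi_T$. Except in Section III-D, the $\Phi_t$ are chosen in advance.

Logarithms are binary, $\preceq$ is the positive semidefinite order, and $P_X$ is the orthogonal projection onto $X$. Constants in upper bounds depend only on $N,M,T$ unless stated otherwise.

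### B. Correspondence with Bipartite Graphs

**Definition 1:** A *sensing graph* is a simple bipartite graph between $T$ *samples* $t$ and some number $n\ge0$ of *data coordinates* $c$ such that

$$\deg t+\deg c\le M\ \text{ for every edge } tc,\qquad n+\Delta\le N.\tag{4}$$

Here $\Delta$ is the largest degree of a data coordinate, or zero if there is none. Let $\chi=\chi(N,M,T)$ be the largest number of edges in a sensing graph.

The first condition bounds the Ore-degree of the graph, in the sense of [8]. Table I shows how the graph will be used.

**Table I**

| Graph | Classification |
|---|---|
| $\Delta$ | Dimension of each class |
| $\deg c$ | Number of class parameters in coordinate $c$ |
| Edge $tc$ | Sample $t$ measures coordinate $c$ |
| Number of edges | Pre-log |

Put $\bar k=\min\{M-1,\lfloor N/2\rfloor\}$.

**Lemma 1:**

1. $\chi_G\le\chi\le(1+1/M)\chi_G$. For each $M\ge3$, the supremum of $\chi/\chi_G$ over $N,T$ is $1+1/M$.
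2. $\chi\le T(M-1)$, with equality if $N>T(M-1)$.
3. $\chi\le\bar k(N-\bar k)$, with equality if $T(M-\bar k)\ge\bar k(N-\bar k)$.
4. $\chi(M,M,T)=M^*(M-M^*)$.

*Proof:* Fix $k\le M$. Arrange $N-k$ data coordinates in a cycle, and join the samples in turn to the next $M-k$ of them. The coordinate degrees differ by at most one. Deleting edges until all are at most $k$ leaves a sensing graph with $\min\{k(N-k),T(M-k)\}$ edges. Hence $\chi\ge\chi_G$.

Let $k_0$ be the largest $k\le M-1$ with $k(N-k)\le T(M-k)$. The ratio $k(N-k)/(M-k)$ increases on $0\le k<M$, so

$$k(N-k)\le\chi_G\ \ (k\le k_0),\qquad T(M-k)\le\chi_G\ \ (k_0<k\le M).\tag{5}$$

Consider a sensing graph with $e$ edges, and an integer $0\le j<M$. For integers $d\ge1$ and $i\ge0$ we have $i(i+1)/d\ge2i+1-d$. Applying this with $i=j$ and $i=M-j-1$ gives, on every edge,

$$\frac{j(j+1)}{\deg c}+\frac{(M-j)(M-j-1)}{\deg t}\ge 2M-\deg c-\deg t\ge M.$$

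Summing over the edges,

$$Me\le j(j+1)n+(M-j)(M-j-1)T.\tag{6}$$

If $\Delta\le k_0$, then $e\le\Delta(N-\Delta)\le\chi_G$. Otherwise $n\le N-k_0$, and (5) and (6) with $j=k_0$ give $Me\le(M+1)\chi_G$.

For sharpness, take $b(M-2)$ disjoint stars with one sample and $M-1$ coordinates. Add $b$ disjoint complete bipartite graphs with two samples and $M-2$ coordinates. The result is a sensing graph for $T=bM$ and $N=bM(M-2)+2$, with $b(M-2)(M+1)$ edges. Since $\chi_G\le\max\{N-1,T(M-2)\}=bM(M-2)+1$, letting $b\to\infty$ completes part 1.

The upper bounds in parts 2–4 follow from $\deg t\le M-1$, $e\le\Delta(N-\Delta)$ and $\Delta\le\min\{T,M-1\}$. The equalities follow by taking $k=1$, $\bar k$ and $M^*$, respectively, in (1). ∎

## III. BATCH CLASSIFICATION

### A. Classification Capacity

In batch classification, (2) is repeated independently along a long sequence of classes. As in [1, Section III-A], the channel coding theorem identifies the largest achievable number of bits per class with the following quantity.

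**Definition 2:** The *classification capacity* is

$$C_{N,M,T}(\rho)=\sup_{\Phi_1,\dots,\Phi_T,\ p(U)}I(U;Y),$$

where the supremum is subject to (3). Its *pre-log* is $\lim_{\rho\to\infty}C_{N,M,T}(\rho)/\log\rho$.

We begin with three standard tools. The first supplies all our lower bounds on capacity.

**Lemma 2:** Let $\theta\in\mathbb C^D$ have a fixed density, and let $\hat\theta$ be a function of $Y$. If $\sqrt\rho\,\|\hat\theta-\theta\|$ is bounded in probability as $\rho\to\infty$, then $I(\theta;Y)\ge(D-o(1))\log\rho$.

*Proof:* Given $\delta>0$, choose a set $A$ on which the density is bounded, and a radius $R$, so that the event $\{\theta\in A,\ \|\hat\theta-\theta\|\le R/\sqrt\rho\}$ has probability at least $1-\delta$ for large $\rho$. Under the product of the marginals of $\theta$ and $Y$, its probability is $O(\rho^{-D})$. Data processing for relative entropy gives $I(\theta;Y)\ge(1-\delta)D\log\rho-O(1)$. ∎

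For upper bounds we use a *normalized model*. A class is a covariance $\Sigma\succeq I$, and the matrices $\Psi_t\in\mathbb C^{M\times N}$ have orthonormal rows. Given $\Sigma$, the observation $V=(v_1,\dots,v_T)$ has independent components $v_t\sim\mathcal{CN}(0,\Psi_t\Sigma\Psi_t^H)$.

**Lemma 3:** Let $\Sigma=I+M\rho UU^H$ and $J=\lceil\log\|\Sigma\|\rceil$. Then $\mathbb EJ\le\log\rho+O(1)$, and for suitable $\Psi_t$,

$$I(U;Y)\le I(\Sigma;V\mid J)+O(\log\log\rho).$$

*Proof:* Factor $\Phi_t=A_t\Psi_t$, so that $\|A_t\|^2\le M$. With fresh standard Gaussians $z_t'$, we can simulate $y_t$ as

$$M^{-1/2}A_tv_t+(I-A_tA_t^H/M)^{1/2}z_t'.$$

Thus $I(U;Y)\le I(\Sigma;V)\le I(\Sigma;V\mid J)+H(J)$. Jensen's inequality gives $\mathbb EJ\le1+\log(1+MN\rho)$. A nonnegative integer variable with this mean has entropy $O(\log\log\rho)$. ∎

For $\lambda\ge1$, let $F(\lambda)$ be the supremum of $I(\Sigma;V)$ over all $\Psi_t$ and all distributions supported on $I\preceq\Sigma\preceq\lambda I$. The Gaussian entropy bound gives $F(\lambda)\le MT\log\lambda$. Moreover, for any fixed positive definite $G$,

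$$G\preceq\Sigma\preceq\lambda G\ \text{ almost surely}\quad\Longrightarrow\quad I(\Sigma;V)\le F(\lambda).\tag{7}$$

To see this, replace $\Sigma$ by $G^{-1/2}\Sigma G^{-1/2}$ and orthonormalize the rows of $\Psi_tG^{1/2}$.

Define $Q=\Sigma^{-1}$ and $Q_t=\Psi_t^H(\Psi_t\Sigma\Psi_t^H)^{-1}\Psi_t$. The matrix $\Sigma^{1/2}Q_t\Sigma^{1/2}$ is an orthogonal projection of rank $M$, so

$$0\preceq Q_t\preceq Q\preceq I,\qquad\operatorname{rank}(Q-Q_t)\le N-M.\tag{8}$$

The third tool bounds the cost of revealing side information and then adding noise.

**Lemma 4:** Let $\Sigma$ be bounded, and let $W$ be a function of $\Sigma$ with finitely many values. Let $G_W\succeq0$ depend only on $W$, and let $V'$ be the observation of the class $\Sigma+G_W$. Then

$$I(\Sigma;V)\le H(W)+\mathbb E\sum_t\log\det(I+Q_tG_W)+I(\Sigma;V'\mid W).$$

*Proof:* We have $I(\Sigma;V)\le H(W)+h(V\mid W)-h(V\mid\Sigma)$. Given $W$, we obtain $V'$ from $V$ by adding independent noise, so $h(V\mid W)\le h(V'\mid W)$. Finally, $h(V'\mid\Sigma)-h(V\mid\Sigma)=\mathbb E\sum_t\log\det(I+Q_tG_W)$. ∎

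### B. The Capacity Pre-log

The converse must handle covariances whose eigenvalues lie at many different scales. We reduce the dynamic range $\lambda$ by a bounded factor at a time. At each step we reveal some low-variance directions approximately, add noise in the others, and change coordinates using (7). The repeated change of reference norm is similar in spirit to Hirai's descent method for degrees of determinants [9]. A minimum cut selects the directions to reveal.

**Lemma 5:** Let $B_1,\dots,B_T\subseteq\mathbb C^N$ be subspaces with given bases. Suppose that $\dim B_t=M-j_t$ with $j_t\ge0$, and that

$$\dim(B_1+\dots+B_T)+\max_tj_t\le N.$$

Then there are linearly independent vectors $w_c$, $c\in\mathcal C$, each from the given basis of some $B_{t_c}$, whose span $X$ satisfies

$$\sum_{c\in\mathcal C}j_{t_c}+\sum_t\dim\big((B_t+X)/X\big)\le\chi.\tag{9}$$

*Proof:* Order the samples so that $j_1\le\dots\le j_T$. Scan their bases in this order, keeping each vector that is independent of those already kept. This gives a basis $w_1,\dots,w_n$ of $\sum_tB_t$, with $w_c\in B_{t_c}$ and $B_t\subseteq\operatorname{span}\{w_c:t_c\le t\}$.

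Form a network with three kinds of arcs:

- source to $t$, of capacity $M-j_t$;
- $t$ to $c$ whenever $t_c\le t$, of capacity one;
- $c$ to sink, of capacity $j_{t_c}$.

The middle arcs used by an integral flow form a simple bipartite graph. On each edge, $\deg t+\deg c\le M-j_t+j_{t_c}\le M$. Also $n+\Delta\le n+\max_tj_t\le N$. The graph is therefore a sensing graph, and the max-flow min-cut theorem gives a cut of capacity at most $\chi$.

Let $\mathcal C$ be the set of coordinates on the source side. Each $c\in\mathcal C$ contributes $j_{t_c}$ to the cut. Each sample $t$ contributes either $M-j_t$ or $|\{c\notin\mathcal C:t_c\le t\}|$. Both numbers are at least $\dim((B_t+X)/X)$. ∎

We next specify the side information. A *description* $\omega$ consists of an integer $m\ge1$ and at most $N$ pairs $(t_c,a_c)$, where $t_c$ is a sample and $a_c\in\mathbb C^M$. The entries of $a_c$ have real and imaginary parts in $2^{-m}\mathbb Z\cap[-1,1]$, and at least one entry equals $1$. Put

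$$\tau=4^m,\qquad\gamma_\omega=\frac{\tau}{6MN},\qquad\hat w_c=\Psi_{t_c}^Ha_c,\qquad G_\omega=\Big(\tau^{-1}I+\sum_c\hat w_c\hat w_c^H\Big)^{-1}.$$

Let $p(\omega)=\sum_c(\|a_c\|_0-1)\le NM$, where $\|\cdot\|_0$ counts nonzero entries. There are $O(\tau^p)$ descriptions with given $m$ and $p$. For a suitable constant $c_0$, the lengths

$$\ell(\omega)=p(\omega)\log\tau+2\log m+c_0$$

therefore satisfy Kraft's inequality over all descriptions.

**Lemma 6:** For every $\epsilon>0$ there are a number $\lambda_0\ge1$ and a finite set $\Omega$ of descriptions, all with $2\le\gamma_\omega\le\lambda_0$, having the following property. For all $\Psi_1,\dots,\Psi_T$, all $\lambda\ge\lambda_0$ and all $I\preceq\Sigma\preceq\lambda I$, some $\omega\in\Omega$ satisfies

$$\ell(\omega)+\sum_t\log\det(I+Q_tG_\omega)<(\chi+\epsilon)\log\gamma_\omega,\tag{10}$$

$$\Sigma+G_\omega\preceq(\lambda/\gamma_\omega)\,G_\omega.\tag{11}$$

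*Proof:* Let $\mathcal K$ be the closure of the set of tuples $(\Psi_1,\dots,\Psi_T,Q,Q_1,\dots,Q_T)$ that arise from covariances $\Sigma\succeq I$. It is compact. The conditions (8) and $Q_t=\Psi_t^H\Psi_tQ_t$ are closed, so they hold throughout $\mathcal K$.

Fix a point of $\mathcal K$. Let $B_t$ be the range of $Q_t$, and write $\dim B_t=M-j_t$. By (8), every $B_t$ lies in the range of $Q$, and $\operatorname{rank}Q\le N-j_t$ for every $t$. Thus Lemma 5 applies.

The space $\Psi_tB_t$ has codimension $j_t$ in $\mathbb C^M$. Its reduced echelon basis consists of vectors with at most $j_t+1$ nonzero entries. Scale each vector so that an entry of largest modulus equals $1$, and apply $\Psi_t^H$ to obtain a basis of $B_t$. With these bases, Lemma 5 supplies vectors $w_c=\Psi_{t_c}^Ha_c^0$ and their span $X$. Choose $f_c$ with $w_c=Qf_c$.

For each $m$, round $a_c^0$ to the nearest grid vector $a_c$. This gives a description $\omega$ with $p(\omega)\le\sum_cj_{t_c}$ and

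$$\|\hat w_c-Qf_c\|^2<M/\tau.\tag{12}$$

For every $u\in\mathbb C^N$,

$$\sum_c|w_c^Hu|^2\le2\sum_c|\hat w_c^Hu|^2+\frac{2NM}{\tau}\|u\|^2\le2NM\,u^HG_\omega^{-1}u.$$

The $w_c$ span $X$, and $G_\omega^{-1}\succeq\tau^{-1}I$. Hence $G_\omega\preceq c_1(P_X+\tau P_{X^\perp})$, where $c_1$ depends on the fixed point but not on $m$. The matrix $Q_t^{1/2}P_{X^\perp}Q_t^{1/2}$ has rank $\dim((B_t+X)/X)$, so as $m\to\infty$,

$$\log\det(I+Q_tG_\omega)\le\dim\big((B_t+X)/X\big)\log\tau+O(1).$$

By (9), the left side of (10) is at most $\chi\log\tau+2\log m+O(1)$, with a constant depending on the point. Fix $m$ so large that (10) holds and $\gamma_\omega\ge2$.

With $\omega$ and the $f_c$ now fixed, (10) and (12) are strict inequalities between continuous functions on $\mathcal K$. They hold in a neighborhood of the point. Cover $\mathcal K$ by finitely many such neighborhoods, and let $\Omega$ collect their descriptions. Choose $\lambda_0\ge1$ at least as large as all the associated numbers $\tau$ and $\tau\|f_c\|^2$.

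Given $\Psi_t$, $\lambda$ and $\Sigma$ as in the statement, take a neighborhood containing their tuple. Then (10) holds. From (12) and $Q=\Sigma^{-1}\preceq I$,

$$\|\Sigma^{1/2}\hat w_c\|^2\le2f_c^HQf_c+2M\lambda/\tau\le4M\lambda/\tau.$$

Therefore $\|\Sigma^{1/2}G_\omega^{-1}\Sigma^{1/2}\|\le(1+4MN)\lambda/\tau$, which says that $\Sigma\preceq(1+4MN)(\lambda/\tau)G_\omega$. Since $\lambda\ge\tau$, adding $G_\omega$ gives (11). ∎

**Theorem 1:** For all $N\ge M\ge1$ and $T\ge1$, the capacity with non-adaptive sensing satisfies

$$C_{N,M,T}(\rho)=\chi(N,M,T)\log\rho+o(\log\rho).$$

The pre-log is achieved by classes whose subspaces lie in one Schubert cell, with sensing matrices that select coordinates.

*Proof:* For the upper bound, fix $\epsilon>0$ and $\lambda\ge\lambda_0$. Let $W$ be the first element of $\Omega$ satisfying (10) and (11). Kraft's inequality gives $H(W)\le\mathbb E\ell(W)$. By (7) and (11), $I(\Sigma;V'\mid W=\omega)\le F(\lambda/\gamma_\omega)$. Lemma 4 and (10) now yield

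$$F(\lambda)\le\max_{\omega\in\Omega}\big\{(\chi+\epsilon)\log\gamma_\omega+F(\lambda/\gamma_\omega)\big\}.$$

Each $\lambda/\gamma_\omega$ lies in $[1,\lambda/2]$, and $F\le MT\log\lambda_0$ on $[1,\lambda_0]$. Induction over the intervals $[1,2^i\lambda_0]$ gives

$$F(\lambda)\le(\chi+\epsilon)\log\lambda+MT\log\lambda_0\qquad(\lambda\ge1).\tag{13}$$

Apply this with $\lambda=2^J$ in Lemma 3. Since $\epsilon$ is arbitrary, the upper bound follows.

For the lower bound, assume $\chi>0$. Take a sensing graph with $\chi$ edges, and write $d_c=\deg c$. The first $\Delta$ coordinates of the signal $x=Uh$ are *pilots*, with $x_i=h_i$. The next $n$ are

$$x_{\Delta+c}=\sum_{i=1}^{d_c}\theta_{ci}x_i,\tag{14}$$

and any remaining coordinates are zero. Draw the $\chi$ parameters $\theta_{ci}$ independently and uniformly from the disc of radius $\Delta^{-1/2}$. Then $\|U\|_F^2\le\Delta+n\le N$. After a permutation of coordinates, the subspaces (14) are those with a prescribed echelon form, so they lie in a Schubert cell.

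Let $j_t$ be the largest $d_c$ among the neighbors of $t$, or zero if $t$ is isolated. Sample $t$ measures the first $j_t$ pilots and its adjacent data coordinates. By (4) this uses at most $M$ rows. Any other rows of $\Phi_t$ are zero.

Coordinate $c$ is measured in $d_c$ samples, and each of them also measures the first $d_c$ pilots. Collect those pilot observations in a $d_c\times d_c$ matrix $P_c$, with noise matrix $Z_c$. Collect the observations of coordinate $c$ in a vector $b_c$, with noise $\zeta_c$. Then

$$P_c^{-1}b_c-\theta_c=P_c^{-1}(\zeta_c-Z_c\theta_c).\tag{15}$$

The matrix $P_c/\sqrt{1+\rho}$ is standard Gaussian. Thus $\sqrt\rho$ times the error (15) is bounded in probability, and Lemma 2 completes the proof. ∎

**Remark 1:** By Lemma 1, changing the sensing matrix raises the pre-log from at most $M^2/4$ to $T(M-1)$ once $N>T(M-1)$. The remaining dimensions let each sample carry its own class parameters. In the other direction, if $M>N/2$ and $T$ is large, the pre-log is $\lfloor N^2/4\rfloor$, the same as with no compression.

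### C. Isotropic Classes

We call the classes *isotropic* if the distribution of $UU^H$ is invariant under unitary conjugation. Their eigenvalues may be random and may depend on $\rho$. To bound their performance we need the cost of describing a covariance up to a constant factor.

**Lemma 7:** Fix $d$. Every $d\times d$ positive definite matrix $A$ with eigenvalues $2^J\ge\nu_1\ge\dots\ge\nu_d\ge2^{-J}$ can be quantized to a matrix $\hat A$ with $\kappa^{-1}\hat A\preceq A\preceq\kappa\hat A$. Given $J\ge0$, the quantization has a prefix code of length at most

$$\sum_{i<l}\log(\nu_i/\nu_l)+O(\log(J+2)).$$

Both $\kappa$ and the implied constant depend only on $d$.

*Proof:* After a permutation, which we encode, Cholesky factorization with diagonal pivoting gives $A=LDL^H$. Here $L$ is unit lower triangular with $|L_{li}|\le1$, and $D$ has diagonal $\delta_1\ge\dots\ge\delta_d$. Both $L$ and $L^{-1}$ are bounded, so $\delta_i$ is within a constant factor of $\nu_i$. Round each $\delta_i$ up to a power of two, obtaining $\hat D$. Encoding $\hat D$ takes $O(\log(J+2))$ bits.

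We construct a unit lower triangular $B$. In row $l$, for $i=l-1,\dots,1$ in turn, choose $B_{li}$ on the square grid of spacing $\eta_{li}=(\hat\delta_l/\hat\delta_i)^{1/2}\le1$ so that $|(BL)_{li}|\le\eta_{li}$. This is possible because $(BL)_{li}=B_{li}+\sum_{i<s\le l}B_{ls}L_{si}$. Inductively $|B_{li}|\le2^d$, so this entry takes $\log(\hat\delta_i/\hat\delta_l)+O(1)$ bits.

The matrix $\hat D^{-1/2}BL\hat D^{1/2}$ is unit triangular with entries of modulus at most one. It and its inverse are bounded, so $\hat A=B^{-1}\hat DB^{-H}$ has the required property. ∎

**Theorem 2:** With isotropic classes and non-adaptive sensing,

$$I(U;Y)\le\chi_G\log\rho+O(\log\log\rho).$$

Conversely, let $k$ attain the maximum in (1), and let $UU^H$ be the projection onto a uniformly distributed $k$-dimensional subspace. Then $I(U;Y)=(\chi_G+o(1))\log\rho$ for almost every choice of $\Phi_1,\dots,\Phi_T$ with orthonormal rows.

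*Proof:* Apply Lemma 3 and condition on $J$, which preserves isotropy. We may take the eigenvectors $u_1,\dots,u_N$ of $\Sigma$ to be Haar distributed and independent of its eigenvalues $\lambda_1\ge\dots\ge\lambda_N\ge1$. Put $\beta_k=\log(\lambda_k/\lambda_{k+1})$.

Use Lemma 4 with $W=\lceil\log\lambda_{k_0+1}\rceil$ and $G_W=2^WI$, where $k_0$ is as in (5). Then $H(W)\le\log(J+1)$. Eigenvalue interlacing and monotonicity of the determinant give

$$\det\Psi_t(\Sigma+G_W)\Psi_t^H\le\prod_{i\le M}(\lambda_i+2^W),$$

$$\det\Psi_t\Sigma\Psi_t^H\ge\big|\det\Psi_t[u_1\cdots u_M]\big|^2\prod_{i\le M}\lambda_i.$$

The expected logarithm of $|\det\Psi_t[u_1\cdots u_M]|^2$ is a finite constant. The determinant term in Lemma 4 is therefore at most

$$\mathbb E\sum_{k_0<k<M}T(M-k)\beta_k+O(1).$$

The eigenvalues of $\Sigma+G_W$ are within a factor of three of $\max\{\lambda_i,\lambda_{k_0+1}\}$. Reveal the quantization of this matrix from Lemma 7. By (7), only $O(1)$ bits of information remain, so

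$$I(\Sigma;V'\mid W)\le\mathbb E\sum_{1\le k\le k_0}k(N-k)\beta_k+O(\log(J+2)).$$

Since $\sum_k\beta_k\le J$, (5) bounds the total by $\chi_GJ+O(\log(J+2))$. Averaging over $J$ proves the upper bound.

For the lower bound, assume $\chi_G>0$. Write the samples as

$$Uh_t=\begin{bmatrix}I_k\\ \Theta\end{bmatrix}p_t.$$

The variables $(\Theta,p_1,\dots,p_T)$ have a joint density, and the noiseless observation $S=(\Phi_tUh_t)_t$ is polynomial in them.

Suppose first that each sample measures the first $k$ coordinates and $M-k$ others, assigned cyclically as in Lemma 1. If data coordinate $c$ is measured $r_c$ times, the Jacobian of $S$ has generic rank

$$kT+\sum_c\min\{k,r_c\}=kT+\chi_G.$$

Some minor of this order is thus a nonzero polynomial in the sensing matrices and the variables. The rank depends on the sensing matrices only through their row spaces. So for almost every choice with orthonormal rows, some $kT+\chi_G$ coordinates of $S$ form a map that is a submersion almost everywhere. These coordinates have a joint density.

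Lemma 2, with estimates taken from $Y/\sqrt\rho$, gives $I(S;Y)\ge(kT+\chi_G-o(1))\log\rho$. Finally, $I(U;Y)=I(S;Y)-I(S;Y\mid U)$, and $I(S;Y\mid U)\le kT\log(1+\rho)$. ∎

**Remark 2:** For $(N,M,T)=(8,3,6)$, a single sensing matrix gives pre-log $2$, and time-varying sensing of isotropic classes gives $7$. The optimum is $8$, by (6) and the example in Lemma 1. In that example the classes are planes, but two of the six samples see only a line, which frees one measurement in each. For every $M\ge3$, the same family shows that $\chi-\chi_G$ is unbounded.

### D. Adaptive Sensing

Now allow $\Phi_t$ to depend on $y_1,\dots,y_{t-1}$, still subject to (3). Let $C^{\rm ad}_{N,M,T}(\rho)$ be the corresponding supremum of $I(U;Y)$.

**Theorem 3:** For all $N\ge M\ge1$ and $T\ge1$,

$$\limsup_{\rho\to\infty}\frac{C^{\rm ad}_{N,M,T}(\rho)}{\log\rho}\le\min\{T(M-1),\ \bar k(N-\bar k)\}.\tag{16}$$

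Hence adaptivity does not raise the pre-log if $N>T(M-1)$ or $T(M-\bar k)\ge\bar k(N-\bar k)$. On the other hand, for $(N,M,T)=(3b+2,3,4b)$ with integer $b\ge1$, adaptive sensing achieves pre-log $5b$, whereas $\chi\le14b/3$.

*Proof:* The simulation in Lemma 3 can be run sequentially. Condition on its auxiliary noise and on $J$. Then $\Psi_t$ is a function of $v_1,\dots,v_{t-1}$. The chain rule and (13), applied to one sample at a time, give the bound $T(M-1)$.

For the second bound, put $\lambda_0'=2^J$, let $\lambda_1'\ge\dots\ge\lambda_N'$ be the eigenvalues of $\Sigma$, and put $\lambda_{N+1}'=1$. The numbers $\beta_k=\log(\lambda_k'/\lambda_{k+1}')$, $0\le k\le N$, are nonnegative and sum to $J$. A sample whose covariance is known up to a constant factor carries $O(1)$ bits. Revealing the quantization of $\Sigma$ from Lemma 7 therefore gives

$$I(\Sigma;V)\le\mathbb E\sum_kk(N-k)\beta_k+O(\log(J+2)).\tag{17}$$

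We can instead reveal only the covariances actually observed. Start from $\Gamma_0=2^{-J}I$. At time $t$, put

$$\Sigma_t=\Psi_t\Sigma\Psi_t^H,\qquad R_t=\Psi_t\Gamma_{t-1}^{-1}\Psi_t^H,$$

and reveal the quantization of $R_t^{-1/2}\Sigma_tR_t^{-1/2}$. This determines a matrix $\hat\Sigma_t$ within a factor $\kappa$ of $\Sigma_t$. Set $\Gamma_t=\Gamma_{t-1}+\Psi_t^H\hat\Sigma_t^{-1}\Psi_t$. By (8) and induction,

$$2^{-J}I\preceq\Gamma_t\preceq(1+t\kappa)\Sigma^{-1}.$$

The eigenvalues $\nu_l$ of the matrix being quantized thus lie in $[2^{-J},1+T\kappa]$. Its code length is at most $(M-1)\sum_l\log(1/\nu_l)+O(\log(J+2))$. Also,

$$\frac{\det\Gamma_t}{\det\Gamma_{t-1}}=\det(I+\hat\Sigma_t^{-1}R_t)\ge\prod_l(\kappa\nu_l)^{-1}.$$

These bounds telescope, and $\log(\det\Gamma_T/\det\Gamma_0)\le\sum_k(N-k)\beta_k+O(1)$. The chain rule gives

$$I(\Sigma;V)\le(M-1)\,\mathbb E\sum_k(N-k)\beta_k+O(\log(J+2)).\tag{18}$$

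If $M-1>N/2$, then (17) already gives $\bar k(N-\bar k)J+O(\log(J+2))$. Otherwise $\bar k=M-1$. Average (17) and (18) with weights $\alpha=\bar k/(N-\bar k)$ and $1-\alpha$. The coefficient of $\beta_k$ becomes $(N-k)(\alpha k+(1-\alpha)\bar k)$. This is concave in $k$, with maximum $\bar k(N-\bar k)$ at $k=\bar k$. Averaging over $J$ proves (16), and the two equality cases follow from Lemma 1.

For the example, first take $b=1$. The signal is

$$x=(p_1,\ p_2,\ \theta_1p_1+\theta_2p_2,\ \theta_3p_1+\theta_4p_2,\ \theta_5p_1),$$

where $p_1,p_2$ are standard Gaussians and the $\theta_i$ are independent and uniform on the disc of radius $2^{-1/2}$. Put $\sigma=\rho^{-1/2}$. Below, $O(\sigma)$ allows an almost surely finite random constant.

The first three samples measure $p_1$, $p_2$ and, respectively, $x_3$, $x_4$ and $(x_3+x_4)/\sqrt2$. They give three linear equations in $\vartheta=(\theta_1,\dots,\theta_4)$, with coefficients and values known to within $O(\sigma)$. Almost surely the three pilot vectors are pairwise linearly independent. The noiseless system then has rank three. The two halves of its kernel vector are nonzero and are annihilated by the first and second pilot vectors, respectively, so the halves are linearly independent.

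Let $\tilde\vartheta$ be the minimum-norm solution of the noisy system, and let $\eta$ be a unit vector in its kernel. Then

$$\vartheta=\tilde\vartheta+s\eta+O(\sigma)$$

for an unknown scalar $s$, and $|\eta_1\eta_4-\eta_2\eta_3|$ stays bounded away from zero as $\sigma\to0$.

The fourth sample measures $p_1$, $x_5$ and the following functional, scaled to have unit norm:

$$\eta_4(x_3-\tilde\vartheta_1p_1-\tilde\vartheta_2p_2)-\eta_2(x_4-\tilde\vartheta_3p_1-\tilde\vartheta_4p_2).$$

Before scaling, its coefficients are bounded and its value is $s(\eta_1\eta_4-\eta_2\eta_3)p_1+O(\sigma)$. Thus $s$ and $\theta_5$, and hence all five parameters, are recovered to within $O(\sigma)$. Lemma 2 gives pre-log $5$.

For general $b$, use $b$ copies that share the two pilot coordinates. A sensing graph for these parameters has at most $3b+1$ edges if $\Delta\le1$. If $\Delta=2$, then $n\le3b$, and (6) with $j=1$ allows at most $14b/3$ edges. Both bounds are at most $14b/3$. ∎

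## IV. ONE-SHOT CLASSIFICATION

Theorem 1 also determines how many classes can be distinguished from a single block. Following [1], consider $\rho^{r+o(1)}$ equiprobable classes satisfying (3), observed with non-adaptive sensing. Let $d^*(r)$ be the supremum of $\liminf_{\rho\to\infty}(-\log P_e/\log\rho)$, where $P_e$ is the probability of misclassification.

**Theorem 4:** Let $M\ge2$. If $0<r<\chi$, then $d^*(r)\ge1-r/\chi$. If $r>\chi$, then $\liminf P_e\ge1-\chi/r$, and so $d^*(r)=0$.

*Proof:* The second claim follows from Theorem 1 and Fano's inequality.

For the first, restrict each parameter in (14) to a square grid of spacing $\delta=\rho^{-r/(2\chi)}$ inside its disc. This gives $\rho^{r+o(1)}$ classes. Classify by rounding the estimates in (15).

The probability that $\|\zeta_c-Z_c\theta_c\|>\log\rho$ decays faster than every power of $\rho$. Outside these events, an error requires some $P_c$ to have smallest singular value at most $2\log\rho/\delta$. For a $d\times d$ standard complex Gaussian matrix, the squared smallest singular value is exponential with mean $1/d$ [10]. Hence

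$$P_e=O\!\left(\frac{\log^2\rho}{\rho\delta^2}\right)=\rho^{-(1-r/\chi)+o(1)}.\qquad∎$$

## V. CONCLUSION

When the sensing matrix changes between samples according to a fixed schedule, the pre-log for classifying zero-mean Gaussian mixtures is the graph parameter $\chi(N,M,T)$. Schubert cells attain it, and it is also the threshold for one-shot classification. Uniform Grassmannian classes with generic sensing matrices come within a factor $1+1/M$, and for $M\ge3$ no isotropic distribution improves on that guarantee. Adaptive sensing can exceed $\chi$, although not in the two extreme regimes of Theorem 3.

Several questions remain. In general we have $\chi$ as a finite maximization, without a closed form. We have not determined the $o(\log\rho)$ term in Theorem 1, the adaptive pre-log between the two extreme regimes, or the full diversity-discrimination curve.

## References

[1] M. Nokleby, R. Calderbank, and M. R. D. Rodrigues, "Information-theoretic limits on the classification of Gaussian mixtures: Classification on the Grassmann manifold," in *Proc. IEEE Information Theory Workshop*, 2013.

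[2] L. Zheng and D. N. C. Tse, "Communication on the Grassmann manifold: A geometric approach to the noncoherent multiple-antenna channel," *IEEE Trans. Inf. Theory*, vol. 48, no. 2, 2002.

[3] M. Nokleby, M. Rodrigues, and R. Calderbank, "Discrimination on the Grassmann manifold: Fundamental limits of subspace classifiers," arXiv:1404.5187.

[4] M. Azizyan, A. Krishnamurthy, and A. Singh, "Extreme compressive sampling for covariance estimation," arXiv:1506.00898.

[5] D. L. Pimentel-Alarcón, N. Boston, and R. D. Nowak, "A characterization of deterministic sampling patterns for low-rank matrix completion," arXiv:1503.02596.

[6] G. Koliander, E. Riegler, G. Durisi, and F. Hlawatsch, "Degrees of freedom of generic block-fading MIMO channels without a priori channel state information," arXiv:1310.2490.

[7] J. M. Duarte-Carvajalino, G. Yu, L. Carin, and G. Sapiro, "Task-driven adaptive statistical compressive sensing of Gaussian mixture models," *IEEE Trans. Signal Process.*, vol. 61, no. 3, 2013.

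[8] A. Kostochka and G. Yu, "An Ore-type analogue of the Sauer–Spencer theorem," *Graphs Combin.*, vol. 23, pp. 419–424, 2007.

[9] H. Hirai, "Computing the degree of determinants via discrete convex optimization on Euclidean buildings," *SIAM J. Appl. Algebra Geom.*, vol. 3, no. 3, 2019.

[10] A. Edelman, "Eigenvalues and condition numbers of random matrices," *SIAM J. Matrix Anal. Appl.*, vol. 9, no. 4, 1988.
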